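# INTEGRATED CROSS-VALIDATION AT THE SCALE OF THE GAPS OF A STATIONARY RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation tests a smoother at the design points, whereas the unweighted integrated square error is incurred between them. We ask when this error can be used to choose among smoothers whose bandwidths are as small as the gaps of the design. The design is a stationary point process in $\mathbb R^d$, the errors are Gaussian, and the smoothers are local and translation equivariant. For weakly mixing designs, Hölder regression functions, and bounded smoothers, the answer is geometric. Asymptotically optimal selection from every finite list is possible if and only if every local pattern that the design can approximate can still be approximated after the prediction point is added to it.

Rates are obtained for designs with a finite range of dependence, under moment conditions. They concern the error less a term common to all smoothers. For Poisson cluster designs, known error variance, and Hölder smoothness above $d/2$, the error of any bounded smoother is estimated at the rate $n^{-1/2}$, without the design law or the cluster labels. For linear smoothers with bounded total weight and symmetric mean weights, and regression functions with only a fourth moment bound, we determine the minimax rate, up to an additive $n^{-1/2}$, from the pair measure of the design.

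*Mathematics Subject Classification*: Primary 62G08; secondary 62G20, 62M30.

*Key words and phrases*: bandwidth selection, clustered design, integrated cross-validation, minimax rate, point process, sparse design, unweighted integrated square error.

## 1. Introduction

In random design regression, ordinary cross-validation is asymptotically optimal for the integrated square error weighted by the design density (Härdle and Marron 1985). Chang, Deng, Lin, and Chu (2005) pointed out that this criterion neglects the empty stretches of the realized design. They turned to the unweighted integrated square error (UISE) and expanded it into three terms, of which only the cross term has to be estimated. Their integrated cross-validation does this by setting aside the nearest neighbors of each location.

Their optimality theorem concerns independent design points and windows containing a growing number of observations. In that limit the gaps are negligible compared with the bandwidth. Their motivating example is of a different kind, with a cross-validated bandwidth of 1.14 and spacings as large as 2.5. At this scale, the error at a location depends on the arrangement of the few observations around it, and deleting observations changes that arrangement. If the design points attract or repel each other, then the view from a design point also differs from the view from a typical location.

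The same difficulty underlies a continuing dispute about the accuracy of maps. Roberts et al. (2017) recommend spatially separated folds, and Wadoux, Heuvelink, de Bruin, and Brus (2021) reject them. Milà, Mateu, Pebesma, and Meyer (2022) match nearest neighbor distances in validation to those in prediction, and Brenning and Suesse (2026) reweight validation tasks for a similar purpose. On the theoretical side, Burt, Shen, and Broderick (2025) prove consistency when a separate validation sample becomes dense. Pronzato and Rendas (2025) weight leave-one-out residuals under a Gaussian process model. The preprint [11] compares random and blocked folds, and shows that random folds are inconsistent for interpolators. To our knowledge, it has not been determined which designs allow successful validation by any method at all.

This paper answers that question for weakly mixing stationary designs. The regression function is deterministic, and the smoother may be any bounded local rule. Theorem 3.1 gives a necessary and sufficient condition on the design. Poisson cluster designs satisfy it, and every design with a minimum distance between points violates it. Theorems 3.3 and 3.4 give rates under a finite range of dependence. The first attains $n^{-1/2}$ on clustered designs of unknown law, for smoothness above $d/2$, however many neighbors the rule uses. The second gives matching upper and lower bounds for linear smoothers with symmetric mean weights, with no smoothness assumption. We do not treat trends in the design density, covariates other than location, or non-Gaussian errors.

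Several ideas are borrowed. The aim of making validation resemble prediction comes from the applied work above. The role of available lags is familiar from alias-free sampling of stationary processes (Shapiro and Silverman 1960, Masry 1978), and our condition is related to the positivity of joint inclusion probabilities in Horvitz and Thompson (1952). The balancing weights and the duality argument follow Donoho (1994) and Hirshberg and Wager (2021). Competing with all local rules for a fixed signal is the formulation of Weissman et al. (2005).

Section 2 introduces the model and two validation criteria. Section 3 states the results, and Section 4 applies them to clustered and repulsive designs. The proofs are in Section 5.

## 2. Regression Settings and Validation Criteria

Let $\Phi$ be a stationary simple point process on $\mathbb R^d$ with intensity $0<\lambda<\infty$. Fix $r>0$, and let $B$ and $B'$ be the open balls about 0 of radii $r$ and $2r$. For an integer $L\to\infty$, put
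$$W=[0,L)^d,\qquad n=L^d,\qquad W^+=[-2r-2,L+2r+2]^d .$$
We observe the points $x\in\Phi\cap W^+$ and the responses
$$Y_x=m(x)+\epsilon_x. \tag{2.1}$$
Given $\Phi$, the errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$. The sample size is about $\lambda n$, and distances are measured on the scale of the gaps.

Two classes of regression functions are used. The first, $\mathcal H$, is the ball of radius $M$ in the Hölder space $C^s(\mathbb R^d)$, where $s>0$. Its members satisfy $|m|\le M$. The second, $\mathcal M_n$, consists of all Borel functions with $\int_{W^+}m^4\le M^4|W^+|$.

The pattern seen from $z$ is $\psi_z=(\Phi-z)\cap B$. A *rule of order* $k\in\{1,2,\dots,\infty\}$ picks from each finite set $\psi\subset B$ distinct points $t_1,\dots,t_j$, with $j\le k$, and reports
$$\hat m(z)=F(\psi_z;Y_{z+t_1},\dots,Y_{z+t_j}).$$
Both the choice of points and the function $F$ are arbitrary measurable maps. The rule is *bounded* if $|F|\le M$. It is *linear* if
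$$\hat m(z)=\sum_{t\in\psi_z}\ell(t,\psi_z)Y_{z+t},\qquad \sum_{t\in\psi}|\ell(t,\psi)|\le\Lambda$$
for a constant $\Lambda$. A local linear estimator with window inside $B$, truncated at $\pm M$, is a bounded rule. A Nadaraya–Watson estimator with such a window and a nonnegative kernel is a linear rule.

Write $\bar F(\psi;y)=EF(\psi;y+\epsilon)$. For a function $g$, let $\bar F(\psi;g)$ denote this quantity at $y=(g(t_1),\dots,g(t_j))$.

As in Chang et al. (2005), the UISE is expanded as
$$d_U(F)=\frac1n\int_W(\hat m-m)^2=\frac1n\int_W\hat m^2-2T+\frac1n\int_Wm^2,\qquad T=\frac1n\int_W\hat m\,m. \tag{2.2}$$
The first term is observed, and the last is common to all rules. An estimate $\hat T$ therefore gives a criterion
$$ICV(F)=n^{-1}\int_W\hat m^2-2\hat T .$$
The *regret* of a selector $\hat F$ from a finite list is $d_U(\hat F)-\min_Fd_U(F)$. For the minimizer of $ICV$, it is at most $4\max_F|\hat T-T|$. We now give two estimates of $T$. Neither uses the law of $\Phi$.

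**The transplanted estimate.** Fix $0<\delta\le1$. For a location $z$, round each picked point $t_i$ to the center $\tau_i$ of its cell in a grid of mesh $\delta$. Call $\tau=(\tau_1,\dots,\tau_j)$ the *type* of $z$. A point $x\in\Phi$ is a *host* for $\tau$ if there are distinct $x_1,\dots,x_j\in\Phi\setminus\{x\}$ with $|x_i-x-\tau_i|_\infty<\delta$. Take the lexicographically first such tuple.

Let $A(z)$ be the average of
$$Y_x\,F(\psi_z;Y_{x_1},\dots,Y_{x_j})$$
over the hosts $x\in W$ for the type of $z$, truncated to $[-M^2,M^2]$. Put $A(z)=0$ if there is no host. The estimate is $\hat T_\delta=n^{-1}\int_WA(z)\,dz$. Thus the prediction problem at $z$ is rehearsed wherever its geometry recurs around an observed response.

**The balanced estimate.** Let $r_0$ be an upper bound for the range of dependence of $\Phi$. Fix an integer $p>3+4r+r_0$. Whenever this estimate is used, we suppose for simplicity that $p$ divides $L$ and $L\ge2p$.

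Put $Q=[0,1)^d$ and $V=[-2r,1+2r]^d$. Split $W\cap\mathbb Z^d$ into its residue classes $I$ modulo $p$, each of size $N=n/p^d$. Then $T$ is the average over $I$ of
$$T_I=N^{-1}\int_{W_I}\hat m\,m,\qquad W_I=\bigcup_{b\in I}(b+Q).$$
For $b\in I$, draw $U_b$ uniformly from $b+[-1,1]^d$, independently of each other and of the data. Record the pattern $P_b=(\Phi-U_b)\cap V$.

A *trial* in a pattern $P$ is a pair $\theta=(u,\psi)$, consisting of a test point $u\in P\cap Q$ and a training set $\psi\subset(P-u)\setminus\{0\}$. The permitted training sets and the trial predictor $H$ are as follows.

- For a bounded rule, $\psi$ is any such set contained in $B$, and $H=F$.
- For a linear rule, $\psi=\{t\}$ is any such singleton in $B'$, and $H(\psi;y)=y$.

Define $\bar H$ in the same way as $\bar F$. For real weights $w=(w_{b\theta})$, put
$$\hat T_I(w)=\frac{2^d}{N}\sum_{b\in I}\sum_\theta w_{b\theta}\,1(U_b+u\in b+Q)\,Y_{U_b+u}\,H(\psi;Y_{U_b+u+\cdot}),$$
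$$D(w,g)=\frac1N\sum_{b\in I}\Big\{\bar F(P_b\cap B;g)-\sum_\theta w_{b\theta}\bar H(\psi;g)\Big\},\qquad 
\|w\|^2=\frac1N\sum_{b\in I}\Big(\sum_\theta|w_{b\theta}|\Big)^2 .$$
Here $D(w,g)$ measures how far the weighted trials are from imitating real predictions when the local regression function is $g$. Given a class $\mathcal T$ of test functions and $\alpha>0$, let $\hat w$ minimize the convex function
$$\Psi(w)=\sup_{g\in\mathcal T}|D(w,g)|+\alpha\|w\|. \tag{2.3}$$
Among the minimizers, take the one of least Euclidean norm. The balanced estimate is the average of $\hat T_I(\hat w)$ over $I$.

## 3. Theoretical Results

Each result uses some of the following assumptions. In them, $P=\Phi\cap V$.

**(A1)** $\Phi$ is weakly mixing. That is, for every bounded measurable $g$,
$$n^{-1}\int_{[-L,L]^d}|\mathrm{Cov}\{g(\Phi),g(\Phi-z)\}|\,dz\to0 .$$

**(A2)** The restrictions of $\Phi$ to sets more than $r_0$ apart are independent, and $\#P$ has finite moments of all orders.

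**(A3)** There are measurable weights $w^0_\theta(P)$ on the trials for bounded rules such that
$$E\sum_\theta w^0_\theta h(\psi)=Eh(\Phi\cap B)$$
for every bounded measurable $h$, and $E\{(1+\#P)(\sum_\theta|w^0_\theta|)^2\}<\infty$.

**(A4)** Let $\sum^*$ denote summation over the pairs $(u,t)$ with $u\in\Phi\cap Q$, $u+t\in\Phi$, and $t\in B'\setminus\{0\}$. Define the *pair measure* $\rho$ on $B'$ by $\int h\,d\rho=E\sum^*h(t)$. There is a constant $K$ such that $E\{\sum^*|h(t)|\}^2\le K\int h^2d\rho$ for all measurable $h$.

Call a finite set $\{t_1,\dots,t_j\}$ *attainable* if, for every $\delta>0$, there is positive probability that all the balls $B(t_i,\delta)$ contain points of $\Phi$.

**Theorem 3.1.** *Given the model (2.1) and (A1), the following are equivalent for each $r$, $k$, $s$, $M$, and $\sigma$.*

*(a) Whenever $\psi\subset B$ is attainable and has at most $k$ points, $\psi\cup\{0\}$ is attainable.*

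*(b) For every bounded rule of order $k$, there are estimates with $\sup_{m\in\mathcal H}E|\hat T-T|\to0$.*

*(c) For every finite list of bounded rules of order $k$, there is a selector whose expected regret tends to 0 uniformly over $\mathcal H$.*

*Under (a), the transplanted estimate satisfies*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{m\in\mathcal H}E|\hat T_\delta-T|=0. \tag{3.1}$$
*If (a) fails, then there are two such rules for which the maximal expected regret of every selector stays bounded away from 0. This last assertion does not need (A1), and it covers selectors that know the law of $\Phi$.*

Since $d_U\le4M^2$ here, the last assertion also rules out uniform convergence in probability of $d_U(\hat F)/\min_F d_U(F)$ to 1. In the other direction, one can compete with all bandwidths, all kernels, and all other rules of range $r$ at once.

**Corollary 3.2.** *If (A1) holds and (a) holds with $k=\infty$, then there are estimates $\tilde m$ such that, uniformly over $m\in\mathcal H$,*
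$$E\,n^{-1}\int_W(\tilde m-m)^2\le\inf_FE\,d_U(F)+o(1),$$
*where the infimum is over all rules.*

The next result gives a parametric rate, although the patterns to be matched may have arbitrarily many points. The weights in (A3) need only exist and need not be known.

**Theorem 3.3.** *Assume (A2) and (A3), and let $s>d/2$, $M$, and $\sigma$ be known. For every bounded rule, the balanced estimate with $\mathcal T=\mathcal H$ and $\alpha=n^{-1/2}$ satisfies*
$$\sup_{m\in\mathcal H}E|\hat T-T|\le Cn^{-1/2},$$
*where $C$ depends neither on $n$ nor on the rule.*

For a linear rule, define the *mean weight measure* $\kappa$ by
$$\int h\,d\kappa=E\sum_{t\in\psi_0}\ell(t,\psi_0)h(t).$$
It has a density bounded in absolute value by $\lambda\Lambda$. It is even, for example, when the design law and the rule are invariant under $x\mapsto-x$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and put
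$$\Delta(\alpha)=\inf_{w\in L^2(\rho)}\Big\{\sup_{\xi\in\mathbb R^d}\Big|\int e^{i\xi\cdot t}\,(\kappa-w\rho)(dt)\Big|+\alpha\|w\|_\rho\Big\}. \tag{3.2}$$
Let $\mathcal E_n=\inf_{\hat T}\sup_{m\in\mathcal M_n}E|\hat T-T|$. The infimum is over all estimates, including those that use the design law.

Selection can be difficult only when neither candidate is always the better one. We say that two linear rules *compete* if the mean of $d_U(F_1)-d_U(F_2)$ takes both signs as $m$ ranges over centered stationary Gaussian fields, independent of the design and the errors, with bounded spectral density and variance at most $M^2/4$.

**Theorem 3.4.** *Assume (A2) and (A4). The following hold for linear rules, with positive constants $c,C$ independent of $n$.*

*(i) We have $\mathcal E_n\le C\{\Delta(n^{-1/2})+n^{-1/2}\}$. If $\kappa$ is even, then also*
$$\mathcal E_n\ge c\,\Delta(n^{-1/2})-Cn^{-1/2}.$$

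*(ii) Suppose that two rules compete and that $\kappa=\kappa_1-\kappa_2$ is even. Then the minimax expected regret over $\mathcal M_n$ for choosing between them satisfies both bounds in (i).*

*(iii) Let $\Xi\ge1$, $\mathcal T=\{e^{i\xi\cdot t}:|\xi|\le\Xi\}$, and $\alpha=\{\log(n\Xi)/n\}^{1/2}$. The balanced estimate satisfies*
$$E|\hat T-T|\le C\{\Delta(\alpha)+\alpha\}$$
*for every $m\in\mathcal M_n$ with $n^{-1}\int_{|\xi|>\Xi}|\mathcal F(m1_{W^+})|^2\le\alpha^2$. Here $\mathcal F$ is the unitary Fourier transform, and $C$ does not depend on $\Xi$.*

The condition on $m$ in (iii) is mild. For $m\in\mathcal H$, the $L^2$ modulus of continuity bounds its left side by $C\Xi^{-\min(2s,1)}$. For any $s>0$, it therefore holds for large $n$ when $\Xi$ is a suitable power of $n$. Since $\Delta(\alpha)/\alpha$ is nonincreasing, the bound in (iii) then exceeds the upper bound in (i) by a factor of order at most $(\log n)^{1/2}$.

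**Corollary 3.5.** *Assume (A2) and (A4). Let $\kappa$ be even, and let $\rho$ have a density.*

*(i) $\mathcal E_n\to0$ if and only if $\operatorname{supp}\kappa\subset\operatorname{supp}\rho$.*

*(ii) Suppose that the density of $\rho$ is comparable to $|t|^\beta$ on $B'$, where $\beta\ge0$, and that the density of $\kappa$ exceeds a positive constant near 0. Then*
$$\mathcal E_n=O(n^{-1/2})\ \text{ if }\beta<d,\qquad \mathcal E_n\asymp\Big(\frac{\log n}{n}\Big)^{1/2}\ \text{ if }\beta=d,\qquad \mathcal E_n\asymp n^{-d/(d+\beta)}\ \text{ if }\beta>d .$$

## 4. Results for Particular Designs

We use Mecke's formula (Last and Penrose 2018, Chapter 4). For a Poisson process $\Pi$ with intensity measure $\nu$, it states that
$$E\sum_{x\in\Pi}h(x,\Pi\setminus\{x\})=\int Eh(x,\Pi)\,\nu(dx).$$

### 4.1 Clustered designs

A stationary Poisson cluster process is mixing. Every finite set is attainable, since its points can be supplied by different clusters. Hence Theorem 3.1(a) holds for all $r$ and $k$, however tight the clusters are.

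If the clusters have bounded diameter and their sizes have all moments, then (A2) holds. To verify (A3), give weight $1/\lambda$ to each trial that tests at $u$ and trains on all points of $u+B$ outside the cluster of $u$. Mecke's formula for the Poisson process of clusters gives the required identity. Now replace these weights by their conditional expectations given $P$. The identity is preserved, and the total weight is at most $\#P/\lambda$. Thus Theorem 3.3 applies even when the clusters overlap and their labels are unobserved.

The theorem also applies to a Cox process satisfying (A2) whose random intensity is bounded below by a positive constant. In this case, delete only $u$, weight by the reciprocal of the intensity at $u$, and again condition on $P$.

By the Cauchy–Schwarz inequality, $\{\sum^*|h|\}^2\le(\#P)^2\sum^*h^2$. So (A4) holds whenever $\#P$ is bounded. By Mecke's formula, it also holds for Poisson cluster processes with bounded cluster size and for Cox processes with bounded intensity.

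### 4.2 Repulsive designs

Suppose that distinct design points are at least $h_0>0$ apart. For $0<|t|<\min(h_0,r)$, the set $\{t\}$ is attainable and $\{0,t\}$ is not. Hence optimal selection already fails for rules of order 1.

The failure occurs in ordinary bandwidth selection as well. Assume (A2), and compare the local averages with bandwidths $h_1<h_2\le\min(h_0/2,r)$, defined as 0 on empty windows. For a centered stationary field with covariance $\Gamma$, the mean of $d_U(F_2)-d_U(F_1)$ is
$$\lambda\int_{h_1<|t|<h_2}\{\sigma^2+\Gamma(0)-2\Gamma(t)\}\,dt .$$
This is positive for $\Gamma=0$. If $\sigma^2<M^2/4$, it is negative for a slowly varying covariance with $\Gamma(0)=M^2/4$, so the rules compete. Moreover, $\kappa_2-\kappa_1$ is $\lambda$ times Lebesgue measure on an annulus on which $\rho$ vanishes. By (5.4) below, $\Delta$ is bounded away from 0. Theorem 3.4(ii) shows that no selector has uniformly vanishing regret for these two bandwidths.

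Intermediate cases can be built from a Matérn hard-core process of widely separated parents. Adding to each parent a twin, displaced with density proportional to $|t|^\beta$ on $B'$, realizes each exponent in Corollary 3.5(ii) for the nearest neighbor rule. Replacing each parent by $k+1$ independent uniform points in a ball of radius $r$ gives a design for which Theorem 3.1(a) holds at order $k$ and fails at order $k+1$. The conditions for different orders are therefore all distinct.

## 5. Proofs

The letters $c$ and $C$ denote positive constants independent of $n$ and $m$. The total variation distance between two normal laws gives, for every bounded rule,
$$|\bar F(\psi;y)-\bar F(\psi;y')|\le M|y-y'|/\sigma. \tag{5.1}$$

**Lemma 5.1.** *Assume (A1). Let $\zeta$ be a random measure of finite intensity $q$ that is a translation equivariant function of $\Phi$. Let $\mathcal A$ be a uniformly bounded family of functions with a common modulus of continuity. Then*
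$$\sup_{a\in\mathcal A}E\Big|\frac1n\int_Wa\,d\zeta-\frac qn\int_Wa(z)\,dz\Big|\to0 .$$

*Proof.* Put $\zeta_h(z)=h^{-d}\zeta(z+hQ)$. By Fubini's theorem, replacing $d\zeta$ by $\zeta_h(z)dz$ changes the first average, in mean absolute value, by at most $q$ times the modulus at $h\sqrt d$, plus a boundary term $o(1)$. Next truncate $\zeta_h$ at a high level. This has an arbitrarily small effect in mean, uniformly in $n$ and $a$. For the truncated field, (A1) shows that the variance of the weighted average tends to 0 uniformly in $a$. Let $n\to\infty$, then remove the truncation, and finally let $h\to0$. ∎

**Proof of Theorem 3.1.** We first prove (3.1) under (a). Put
$$a_\psi(x)=m(x)\bar F\{\psi;m(x+\cdot)\},\qquad \bar a_\psi=n^{-1}\int_Wa_\psi .$$
Fix $J$ and $\eta>0$, and consider the patterns from which $j\le J$ points are picked. By (5.1), the functions $a_\psi$ are bounded by $M^2$ and have a common modulus of continuity.

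Apply the Arzelà–Ascoli theorem to the functions $\bar F(\psi;\cdot)$ on $[-M,M]^j$, and place the picked points on a fine grid. This divides the patterns into finitely many measurable classes, independent of $m$, such that
$$\sup_x|a_\psi(x)-a_{\psi'}(x)|\le\eta$$
within each class. Choose a representative of each class.

Given $\Phi$, the values of $\hat m$ at locations more than $2r$ apart are independent. Hence $T$ differs in mean by $O(n^{-1/2})$ from $n^{-1}\int_Wa_{\psi_z}(z)\,dz$. For each class, apply Lemma 5.1 to Lebesgue measure on the set of $z$ with $\psi_z$ in that class, using the representative function and also the constant function. This gives
$$\limsup_n\ \sup_m E\Big|T-\frac1n\int_W\bar a_{\psi_z}\,dz\Big|\le C\{\eta+\Pr(j>J)\}, \tag{5.2}$$
where $j$ is the number of points picked from $\psi_0$.

Almost surely, every finite subset of $\Phi$ is attainable. Indeed, the points of an unattainable set lie in balls with rational centers and radii that are almost surely not all occupied, and there are countably many such families of balls. Also $0\notin\Phi$ almost surely.

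Every type of positive probability therefore contains an attainable tuple that avoids 0. By (a), this tuple remains attainable when 0 is added. Taking small disjoint balls shows that the hosts for this type have positive intensity. There are finitely many types with $j\le J$, and those of probability zero contribute nothing to $\hat T_\delta$.

Apply Lemma 5.1 to the counting measure of the hosts. Their number in $W$, divided by $n$, tends in probability to a positive constant. The host average of each representative $a_\psi$ differs from $\bar a_\psi$ by $o_p(1)$, uniformly in $m$. For all patterns with $j\le J$ simultaneously, the difference is thus at most $2\eta+o_p(1)$.

Given $\Phi$, the summand of $A(z)$ at a host $x$ has bounded variance. By (5.1), its mean is within $CJ^{1/2}\delta^{\min(s,1)}$ of $a_{\psi_z}(x)$. Summands at hosts more than a fixed distance apart are independent. The conditional variance of their average is therefore at most
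$$C\,\frac{\max_b\#\{\Phi\cap(b+Q)\}}{\#\{\text{hosts in }W\}},$$
where $b$ ranges over $W\cap\mathbb Z^d$. The maximum of $n$ identically distributed integrable variables is $o_p(n)$. So this bound is $o_p(1)$, uniformly in $m$ and over the finitely many types.

Since $A(z)$ and $\bar a_{\psi_z}$ lie in $[-M^2,M^2]$, these facts and (5.2) yield
$$\limsup_n\ \sup_mE|\hat T_\delta-T|\le C\{\eta+J^{1/2}\delta^{\min(s,1)}+\Pr(j>J)\},$$
with $C$ independent of $\eta,\delta,J$. Let $\eta\to0$, $\delta\to0$, and $J\to\infty$, in this order. This proves (3.1). A sequence $\delta_n$ tending to 0 slowly enough gives (b), and (b) implies (c) by (2.2).

Now suppose that (a) fails for $\{t_1,\dots,t_j\}$, and put $t_0=0$. Then $j\ge1$ and $t_0,\dots,t_j$ are distinct. Choose $\delta>0$ so small that these points are more than $4\delta$ apart, and the balls $B(t_i,\delta)$ lie in $B$ and are almost surely not all occupied. Let $\varphi\ge0$ be smooth and positive exactly on $B(0,\delta)$. Define
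$$m(x)=\sum_{b\in3r\mathbb Z^d}\ \sum_{i=0}^je_{bi}\,\varphi(x-b-t_i),\qquad e_{bi}\in\{-1,1\}.$$
The bumps are disjoint, so $m\in\mathcal H$ for all signs if $\varphi$ is scaled down enough.

Under the prior $\pi_\pm$, the vectors $(e_{b0},\dots,e_{bj})$ are independent and uniform among the sign vectors with product $\pm1$. Under either prior, any proper subset of a group consists of independent fair signs. By stationarity, almost surely the design misses at least one bump in every group. Given $\Phi$, the responses thus have the same law under the two priors.

Define a rule $F$ as follows. If $\psi$ meets each of $B(t_1,\delta),\dots,B(t_j,\delta)$, pick the point nearest to each center and report $M\prod_i\operatorname{sign}(y_i)$. Otherwise report 0. Then $d_U(-F)-d_U(F)=4T$.

A location $z$ and the $j$ design points used there are more than $2\delta$ apart, so no two lie in the same bump. Given $m$ and $\Phi$, the mean of $\operatorname{sign}(Y_x)$ is 0 outside the bumps. Inside a bump, it is the sign of that bump times a positive number not depending on the signs. A product of $j+1$ distinct signs has prior mean $\pm1$ if they form a complete group, and 0 otherwise. Consequently
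$$E_\pm(T\mid\Phi)=\pm\gamma(\Phi),$$
where $\gamma(\Phi)$ is the average over $z\in W$ of a nonnegative integrand.

This integrand exceeds a positive constant if $z$ is within $\delta/4$ of a lattice point $b$ and each of $B(z+t_i,\delta/4)$, $1\le i\le j$, is occupied. Attainability and stationarity give $E\gamma\ge c$ for large $n$. Also $\mathrm{Var}_\pm(T\mid\Phi)\le C/n$, by boundedness and finite range of dependence given $\Phi$.

For any selector, the conditional probability of choosing $-F$ under $\pi_+$ and that of choosing $F$ under $\pi_-$ add up to 1. The two Bayes regrets therefore add up to at least $4E\gamma-Cn^{-1/2}$. This proves the last assertion, and shows that (c) implies (a). ∎

**Proof of Corollary 3.2.** Let $Z$ be uniform on $W$ and independent of $\Phi$ and the errors. By stationarity, $E\,d_U(F)$ is the mean square error of predicting $m(Z)$ from $\psi_0$ and the noisy values of $m(Z+\cdot)$ on $\psi_0$. It is minimized by the rule that picks all points and reports
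$$F_m(t;y)=\frac{\int_Wm(z)\prod_i\phi_\sigma\{y_i-m(z+t_i)\}\,dz}{\int_W\prod_i\phi_\sigma\{y_i-m(z+t_i)\}\,dz},$$
where $\phi_\sigma$ is the error density.

These rules are bounded by $M$. For a fixed number of points, they are equicontinuous on bounded sets of $(t,y)$, uniformly in $m$ and $n$, because this is true of the logarithm of the product. The number of points and the responses are uniformly tight. By the Arzelà–Ascoli theorem, for each $\eta>0$ a single finite list contains an $\eta$-optimal rule for every $m$ and $n$. Apply Theorem 3.1(c), and let $\eta\to0$ slowly. ∎

The next lemma allows the weights to be fitted to the same patterns on which they are used.

**Lemma 5.2.** *Assume (A2). Let $m\in\mathcal M_n$, and let the rule be bounded or linear. Let $w$ be a measurable function of $(P_b)_{b\in I}$ that is equivariant under permutations of $I$. Then*
$$E|\hat T_I(w)-T_I|\le E\Big|\frac1N\int_{W_I}m(z)\,D\{w,m(z+\cdot)\}\,dz\Big|+Cn^{-1/2}(1+E\|w\|).$$

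*Proof.* The windows $U_b+V$ are more than $r_0$ apart. Given the $U_b$, the patterns are therefore independent copies of $P$. In particular, they are independent of the $U_b$. We may generate them by drawing $N$ independent patterns, computing their weights, and assigning pattern $j$ to the cell $\pi(j)$, where $\pi$ is a uniform random bijection. Condition on the patterns before this assignment.

Let $S_{jb}$ be the contribution to $N\hat T_I$ of pattern $j$ when it is placed at $b$. For $u\in Q$, the point $U_b+u$ is uniform on a cube of volume $2^d$ containing $b+Q$. Hence
$$ES_{jb}=\sum_\theta w_{j\theta}\int_{b+Q}m(z)\bar H\{\psi;m(z+\cdot)\}\,dz .$$
Put $\mu_b=1+\int_{b+V}m^4$, so that $\sum_b\mu_b\le Cn$. The Minkowski and Cauchy–Schwarz inequalities give
$$ES_{jb}^2\le C\mu_b\Big(\sum_\theta|w_{j\theta}|\Big)^2 .$$

Given $\pi$, the contributions are independent. For any array $(c_{jb})$, the variance formula of Hoeffding (1951) gives
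$$\mathrm{Var}\sum_jc_{j\pi(j)}\le(N-1)^{-1}\sum_{j,b}c_{jb}^2 .$$
The conditional variance of $\hat T_I$ is thus at most $3N^{-3}\sum_{j,b}ES_{jb}^2\le C\|w\|^2/n$. Its conditional mean is
$$R-\frac1N\int_{W_I}m(z)D\{w,m(z+\cdot)\}\,dz,\qquad 
R=\frac1{N^2}\sum_{b}\int_{W_I}m(z)\bar F\{P_b\cap B;m(z+\cdot)\}\,dz .$$
The quantity $R$ is an average of $N$ independent bounded variables, and $ER=ET_I$ by stationarity.

It remains to show that $\mathrm{Var}\,T_I\le C/n$. The variables $\int_{b+Q}\hat m\,m$, $b\in I$, are independent, and their second moments are at most $C\mu_b$. This is clear for a bounded rule. For a linear rule, use $\hat m(z)^4\le\Lambda^3\sum_t|\ell(t,\psi_z)|Y_{z+t}^4$. The measure $E\sum_t|\ell(t,\psi_z)|\delta_t$ does not depend on $z$ and has mass at most $\Lambda$, so
$$\int_{b+Q}E\hat m(z)^4\,dz\le C\mu_b. \tag{5.3}$$
The required bound follows from the Cauchy–Schwarz inequality. ∎

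The minimizer $\hat w$ of (2.3) is uniquely specified by a symmetric criterion. It is therefore equivariant, and Lemma 5.2 applies to it.

**Proof of Theorem 3.3.** Every translate of $m$ belongs to $\mathcal H$. By Lemma 5.2 and the definition of $\hat w$,
$$E|\hat T_I(\hat w)-T_I|\le C\{E\Psi(\hat w)+n^{-1/2}\}\le C\{E\Psi(w^0)+n^{-1/2}\}.$$
By (A3), $E\|w^0\|\le C$, and $D(w^0,g)$ is an average of independent centered variables $f_g(P_b)$. By (5.1),
$$|f_g|\le X,\qquad|f_g-f_{g'}|\le X\sup_B|g-g'|,\qquad X=C(1+\#P)^{1/2}\Big(1+\sum_\theta|w^0_\theta|\Big),$$
and $EX^2<\infty$.

For such a family, the bracketing maximal inequality gives $E\sup_g|D(w^0,g)|\le CN^{-1/2}$, provided that the square root of the sup-norm entropy of the index class is integrable at 0 (van der Vaart and Wellner 1996, Theorems 2.7.11 and 2.14.2). The entropy of $\mathcal H$ on $B$ at scale $\eta$ is at most $C\eta^{-d/s}$ (their Theorem 2.7.1). The integral is finite because $s>d/2$. Averaging over $I$ completes the proof. ∎

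**Proof of Theorem 3.4.** We begin with the upper bounds. For $t\in B'$, Plancherel's theorem gives
$$G_I(t):=\frac1N\int_{W_I}m(z)m(z+t)\,dz=\int e^{i\xi\cdot t}\phi(\xi)\,d\xi,\qquad
\phi=\frac1N\,\overline{\mathcal F(m1_{W_I})}\,\mathcal F(m1_{W^+}).$$
For $m\in\mathcal M_n$ we have $\int|\phi|\le C$. Since $D(w,g)$ is now linear in $g$, the first term in Lemma 5.2 is $E|D(w,G_I)|$.

Take a fixed $w\in L^2(\rho)$, and give the trial $(u,\{t\})$ the weight $w(t)$. By (A4), $E\|w\|^2\le K\|w\|_\rho^2$. The variable $D(w,G_I)$ is an average of independent terms. Its variance is at most $C(1+\|w\|_\rho^2)/n$. Its mean is $\int G_I\,d(\kappa-w\rho)$, which is bounded in absolute value by $C$ times the supremum in (3.2). Optimizing over $w$ proves the upper bound in (i). Applying it to the linear rule $F_1-F_2$ proves the upper bound in (ii).

Under the condition in (iii), $\int_{|\xi|>\Xi}|\phi|\le C\alpha$. For arbitrary weights and every $\xi$, we have $|D(w,e^{i\xi\cdot t})|\le\Lambda+\|w\|$. Splitting the Fourier integral at $\Xi$ and using Lemma 5.2 gives
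$$E|\hat T_I(\hat w)-T_I|\le C\{E\Psi(\hat w)+\alpha\}\le C\{E\Psi(w)+\alpha\}$$
for each fixed $w\in L^2(\rho)$.

Put $X_b=\Lambda+\sum_\theta|w_{b\theta}|$. The $b$th term of $D(w,e^{i\xi\cdot t})$ is bounded by $X_b$ and is $2rX_b$-Lipschitz in $\xi$. The ball $|\xi|\le\Xi$ has a net of mesh $1/n$ with at most $(Cn\Xi)^d$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums yield
$$E\sup_{|\xi|\le\Xi}\big|D(w,e^{i\xi\cdot t})-ED(w,e^{i\xi\cdot t})\big|\le C\alpha(EX_b^2)^{1/2}\le C\alpha(1+\|w\|_\rho).$$
Optimizing over $w$ proves (iii).

For the lower bounds we need a dual form of (3.2). Let $\mathcal C$ be the set of real functions that are Fourier transforms of complex measures of total variation at most 1. Let $\mathcal C_0\subset\mathcal C$ be the convex hull of the waves $\cos(\xi\cdot t+\vartheta)$. We claim that
$$\Delta(\alpha)=\sup\Big\{\int G\,d\kappa:\ \|G\|_\rho\le\alpha\Big\}, \tag{5.4}$$
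whether $G$ ranges over $\mathcal C$ or over $\mathcal C_0$.

The inequality $\ge$ follows by writing $\kappa=(\kappa-w\rho)+w\rho$. For the converse, let $\Delta^*$ be the supremum over $\mathcal C_0$. In $L^2(\rho)\times\mathbb R$, the convex set $\{(G,y):G\in\mathcal C_0,\ y\le\int G\,d\kappa\}$ is disjoint from the open convex set $\{(f,y):\|f\|_\rho<\alpha,\ y>\Delta^*\}$. Separation gives $(w,v)\ne0$, with $v\ge0$, such that
$$v\int G\,d\kappa-\int wG\,d\rho\le v\Delta^*-\alpha\|w\|_\rho\qquad(G\in\mathcal C_0).$$
Taking $G=0$ shows that $v>0$. Divide by $v$ and take the supremum over $G$. This gives $\Delta(\alpha)\le\Delta^*$, and proves (5.4).

Now let $\alpha=n^{-1/2}$ and $\Delta=\Delta(\alpha)$, and suppose that $\Delta>0$. The measure $\rho$ is even by stationarity, and $\kappa$ is even by assumption. So (5.4) provides an even $G_0\in\mathcal C_0$ with $\|G_0\|_\rho\le\alpha$ and $\int G_0\,d\kappa>\Delta/2$. Let $\chi$ be smooth and even, equal to 1 on $B$, supported in $B'$, and with values in $[0,1]$. Put
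$$G(t)=\chi(t)G_0(t)-G_0(0)\chi(t/\eta).$$
Neither $\kappa$ nor $\rho$ has an atom at 0. For small enough $\eta\le1$, we therefore have
$$G(0)=0,\qquad\|G\|_\rho\le2\alpha,\qquad\int G\,d\kappa\ge\Delta/2 .$$
Moreover $G(t)=\int e^{i\xi\cdot t}q(\xi)\,d\xi$, where $q$ is real and even and $\|q\|_1+\|q\|_\infty\le C$.

Let $q_+$ and $q_-$ be the positive and negative parts of $q$. Let $\pi_\pm$ be the law of a measurable centered stationary Gaussian field with spectral density $f_0+aq_\pm$. Here $a>0$ is a small constant, and $f_0$ is a spectral density bounded by a constant, with $\int f_0\le M^2/4$. For part (i), take $f_0=0$. These priors have three properties.

First, they are hard to distinguish. Given $\Phi$, the covariance matrices $\Sigma_\pm$ of the responses dominate $\sigma^2$ times the identity, and their difference has entries $aG(x-y)$. The sum of the two Kullback–Leibler divergences is
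$$\tfrac12\operatorname{tr}\{\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\}\le\frac{a^2}{2\sigma^4}\sum_{x\ne y}G(x-y)^2 .$$
Its expectation is at most $Ca^2n\|G\|_\rho^2\le Ca^2$. For small $a$, Pinsker's inequality shows that the two laws of the data are within $1/2$ in total variation.

Second, the relevant quantities are concentrated. For small $a$, the covariance $\Gamma$ of either field satisfies $\Gamma(0)\le M^2/2$ and $\int\Gamma^2\le C$. Hence $Em(z)^4\le3M^4/4$. Since $\mathrm{Cov}\{m(z)^4,m(z')^4\}\le C\Gamma(z-z')^2$, we get $\pi_\pm(m\notin\mathcal M_n)\le C/n$.

Put $S=n^{-1}\int_W\hat m^2$. By (5.3), which holds for every $m$, the conditional variances of $T$ and $S$ given $m$ have mean at most $C/n$. Up to an additive constant, their conditional means are integrals of
$$n^{-1}\int_Wm(z+t)m(z+t')\,dz$$
against fixed finite signed measures in $(t,t')$. By the Gaussian fourth moment formula, this quantity has variance at most $2n^{-1}\int\Gamma^2$. Thus $T$ and $S$ have variance at most $C/n$ under either prior.

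Third, the means are separated. We have
$$E_+T-E_-T=a\int G\,d\kappa\ge a\Delta/2,\qquad
|E_+S-E_-S|\le a\Lambda^2|B|\int|G|\,d\rho\le Cn^{-1/2}. \tag{5.5}$$
The second bound uses $G(0)=0$.

To prove the lower bound in (i), we may assume that $\Delta\ge C_1n^{-1/2}$ for a large constant $C_1$, since otherwise the bound is trivial. As $\Delta$ is bounded, this also forces $n$ to be large. Under one of the priors, $\hat T$ lies on the wrong side of the midpoint of $E_+T$ and $E_-T$ with probability at least $1/4$. Outside an event of probability $1/8$, we have $m\in\mathcal M_n$ and $T$ is within $a\Delta/8$ of its mean. Hence $\mathcal E_n\ge a\Delta/64$.

For (ii), construct $G$ from $\kappa=\kappa_1-\kappa_2$. The mean of $d_U(F_1)-d_U(F_2)$ is an affine function of the spectral density and does not depend on $n$. Adding $aq_\pm$ changes it by $O(a)$. Fix two spectral densities at which it has opposite signs. For small $a$, we can choose $f_0$ on the segment between them so that the means under $\pi_+$ and $\pi_-$ add up to 0.

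By (2.2) and (5.5), these means are $-g$ and $g$, where $g\ge a\Delta/2-Cn^{-1/2}$. Again assume $\Delta\ge C_1n^{-1/2}$. Under one of the priors, any selector chooses the rule with the larger mean loss with probability at least $1/4$. Outside an event of probability $1/8$, we have $m\in\mathcal M_n$ and this choice costs at least $g/2$. The minimax regret is therefore at least $g/16$. ∎

**Proof of Corollary 3.5.** By Theorem 3.4(i), it is enough to study $\Delta$.

If $\operatorname{supp}\kappa\not\subset\operatorname{supp}\rho$, then some smooth compactly supported function vanishes on $\operatorname{supp}\rho$ and has positive integral against $\kappa$. A multiple of it belongs to $\mathcal C$. By (5.4), $\Delta$ is bounded away from 0.

Conversely, suppose that $\Delta(\alpha)$ does not tend to 0 with $\alpha$. Then there are $G_j\in\mathcal C$ with $\|G_j\|_\rho\to0$ and $\int G_j\,d\kappa\ge c$. Along a subsequence, their representing measures converge weak-$*$ to a finite measure, whose transform $G$ is continuous. By the Riemann–Lebesgue lemma, $\int G_jh\to\int Gh$ for every integrable $h$. Since $\rho$ and $\kappa$ have densities, it follows that $\int|G|^2d\rho=0$ and $\int G\,d\kappa\ge c$. So $G$ vanishes on $\operatorname{supp}\rho$ but not on all of $\operatorname{supp}\kappa$. This proves (i).

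For (ii), put $\delta=\alpha^{2/(d+\beta)}$ and use $w=(d\kappa/d\rho)1(|t|>\delta)$ in (3.2). Then
$$\Delta(\alpha)\le C\delta^d+C\alpha\Big(\int_{\delta<|t|<r}|t|^{-\beta}dt\Big)^{1/2},$$
which gives the three upper bounds at $\alpha=n^{-1/2}$.

For the lower bounds, take a smooth nonzero $\varphi\ge0$ supported in $1<|t|<2$. The total variation of the measure representing $\varphi(t/h)$ does not depend on $h$. For $h$ below a fixed $h_*$,
$$\int\varphi(t/h)\,d\kappa\ge ch^d,\qquad\|\varphi(\cdot/h)\|_\rho^2\le Ch^{d+\beta}.$$
If $\beta>d$, use $G=c\varphi(t/\delta)$ in (5.4) to obtain $\Delta(\alpha)\ge c\delta^d$.

If $\beta=d$, let $J\asymp\log(1/\alpha)$ be the number of dyadic $h$ in $[\delta,h_*]$, and use
$$G(t)=c\,\alpha J^{-1/2}\sum_hh^{-d}\varphi(t/h).$$
The summands have disjoint supports, and $\alpha\delta^{-d}=1$. For small $c$, it follows that $G\in\mathcal C$ and $\|G\|_\rho\le\alpha$. Hence $\Delta(\alpha)\ge c\,\alpha J^{1/2}$. ∎
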